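# The Multi-Armed Bandit Problem: Second-Order Error Bounds and Faster Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the discounted multi-armed bandit problem with $N$ independent projects, bounded rewards and discount factor $a$. Katehakis and Veinott (1987) proved that a policy loses at most $\epsilon$ if, whenever it selects a project, it uses a stopping time whose index is within $\epsilon$ of the largest index. We strengthen this theorem. Divide the indices into intervals, and suppose the policy never activates a project from an interval below the highest one occupied when the project was selected. Then an index error made in an interval is multiplied by a weight of *second* order in the discounted time spent there. A single interval gives the original theorem, and the weights are attained with two projects.

For finite-state projects we also show how to locate all indices within their intervals by solving stopping problems on small sets of states. Let $M$ bound the number of nonzero transition probabilities of a project, and let $\delta$ be the range of the rewards divided by $1-a$. For $0<\epsilon\le 1/2$, put $T=\lceil\ln\epsilon/\ln a\rceil$ and $\Lambda=1+\ln(1/(1-a))$. All indices of a project can be found to within $\epsilon\delta$ with $O(TM(\Lambda/\epsilon)^{1/2})$ exact arithmetic operations. For given initial states, a policy within $\epsilon\delta$ of optimal can be found in advance with $O(NTM(\Lambda/\epsilon)^{1/3})$ operations. Calibration on a grid takes order $NTM/\epsilon$, and the on-line bound of Katehakis and Veinott is $(N+T-1)TM$.

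## 1. Introduction and summary

A decision maker has $N$ independent projects and works on one of them in each period. That project pays a reward and makes a Markov transition, while the others stay where they are. The aim is to maximize the expected present value of the rewards. Gittins and Jones (1974) attached an index to each state of each project and showed that it is optimal to work on a project with largest index.

Indices are usually known only approximately, so one needs to know what errors in them cost. Glazebrook (1982) bounded the loss of a stationary policy by the discounted sum of its index shortfalls. Katehakis and Veinott (1987, Theorem 1) showed that the loss is at most $\epsilon$ if each selected project is run for a stopping time whose index is within $\epsilon$ of the largest index. Related bounds and applications appear in Fay and Walrand (1991), Katehakis and Rothblum (1996) and Baas et al. (2023).

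The bounds of Glazebrook and of Katehakis and Veinott are of first order. To guarantee a loss of $\epsilon\delta$, they call for indices at least that accurate. The calibration method (Gittins 1979; see also Edwards 2019) supplies such indices by solving order $1/\epsilon$ stopping problems for each project. Katehakis and Veinott instead solve one restart problem for each of the $S$ states of each project, or at most $N+T-1$ restart problems on-line. Exact methods find all indices of a project in $O(S^3)$ operations (Varaiya et al. 1985, Niño-Mora 2007), or in $O(S^{2.5286})$ with fast matrix multiplication (Gast et al. 2023).

In §2 we prove a second-order version of the theorem of Katehakis and Veinott. Group the indices into intervals, called classes. Let $F(c)$ be the expected discount factor at the time when the largest-index rule first brings all indices down to $c$ or below. For policies that respect the classes, an error made in the class $(c,c']$ receives weight at most $(F(c')-F(c))^2/F(c')$. The reason is that an error within a class only changes the order in which work is done. It costs something only if two projects both have work in that class.

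In §3 we show how to estimate all indices of a finite-state project, and to find stopping times that attain the estimates. Given $K$ classes, the error can be made $1/J$ of the class width for the price of $O(K+J\Lambda)$ stopping problems of full size. A grid with the same resolution has $KJ$ points.

In §4 we combine these results. With equal classes, the error in the indices is $O(\delta/(KJ))$, which gives the exponent $1/2$. With classes fitted to $F$, the loss is $O(\delta/(K^2J))$, which gives the exponent $1/3$. In §5 we compare these running times with earlier ones.

Several ingredients have precedents. We use the formula of Whittle (1980) for the maximum value, in a form based on the prevailing charges of Weber (1992). That $K$ classes can cost only $O(K^{-2})$, because a loss requires a tie, is known for priority service (Wilson 1989) and for auctions with $K$ bids (Blumrosen et al. 2007). Approximating a convex function by tangents at adaptively chosen points is the sandwich method (Rote 1992). Piecewise linear approximation of value functions is used by Pineau et al. (2003) and Halman et al. (2015), and the halving rule in §4 is of the type studied by Birman and Solomjak (1967). To our knowledge, the bound of §2, the method of §3 and the running times of §4 are new.

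## 2. Second-order optimality of approximate indices

There are $N\ge2$ independent projects, each with a countable state space and bounded rewards, and $0<a<1$. We omit the label of a project when only one is under discussion. A project that is active in state $i$ earns $r_i$ and moves to $j$ with probability $p_{ij}$. Put $P\equiv(ap_{ij})$, and let $P_i$ be its $i$th row.

Let $i_1,i_2,\dots$ be the states of a project in the periods in which it is active. Put $R_t\equiv\sum_{s=1}^t a^{s-1}r_{i_s}$ and $A_t\equiv1-a^t$. By a *stopping time* we mean a number $1\le\tau\le\infty$ of periods of activity, determined without anticipation and possibly with randomization. Its *index* is $ER_\tau/EA_\tau$. The index $m_i$ of state $i$ is the largest index of a stopping time that starts there.

A policy makes a sequence of *selections*. Each names a project and a stopping time for which that project is kept active. The index of that stopping time is computed given the history up to the selection. Let $V_\pi$ be the value of policy $\pi$ and $V^*$ the maximum value, both from given initial states. Call $\pi$ *$\epsilon$-optimal* if $V_\pi\ge V^*-\epsilon$.

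We use two known facts. First, let $v(m)$ be the bounded solution of

$$v_j=\max(r_j+P_jv,\ m)\quad\text{for all }j. \tag{1}$$

Then $m-r_j-P_jv(m)$ is strictly increasing in $m$ and vanishes at $m=m_j$ (Katehakis and Veinott 1987, §§3–4).

Second, let $L(m)$ be the number of periods of activity before the index of a project first is at most $m$. Whittle (1980) showed that the right derivative of $v_i(m)$ is $Ea^{L(m)}$. He also showed that $V^*$ is the mean of the distribution function obtained by multiplying these derivatives over all projects.

To restate this, let $\sigma^1,\dots,\sigma^N$ be independent of each other and of everything else, with $P(\sigma^n>t)=a^t$. Let $Z^n$ be the least index among the first $\sigma^n$ states of project $n$. Then $P(Z^n\le m)=Ea^{L^n(m)}$, so

$$v^n_{i}(m)=E\max(Z^n,m),\qquad V^*=E\max_nZ^n, \tag{2}$$

where $i$ is the initial state of project $n$. Put

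$$F(m)\equiv P(\max_nZ^n\le m)=\prod_n Ea^{L^n(m)}.$$

Fix *cuts* $c_0<c_1<\dots<c_K$ such that all indices lie in $(c_0,c_K]$. *Class $k$* is the interval $(c_{k-1},c_k]$, and its width is $w_k\equiv c_k-c_{k-1}$. The class of a selection is the class containing the largest index at the time the selection is made. Let $q_k$ be the probability that the two largest of $Z^1,\dots,Z^N$ both lie in class $k$.

**THEOREM 1** (Second-Order Optimality of Approximate Largest-Index Rule). *Let $\epsilon_1,\dots,\epsilon_K\ge0$. Suppose that, for every $k$ and every selection of class $k$ made by $\pi$,*

(i) *the index of the selected project exceeds $c_{k-1}$ in each period of the selection, and*

(ii) *the index of the stopping time is within $\epsilon_k$ of the largest index at the time of the selection.*

*Then, with $0/0\equiv0$,*

$$V^*-V_\pi\ \le\ \sum_{k=1}^K\epsilon_kq_k\ \le\ \sum_{k=1}^K\epsilon_k\frac{(F(c_k)-F(c_{k-1}))^2}{F(c_k)}. \tag{3}$$

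If $K=1$, then (i) is vacuous, $F(c_0)=0$ and $F(c_1)=1$. This case is Theorem 1 of Katehakis and Veinott.

PROOF. Consider a selection of class $k$, and condition on the history up to it. Let $i=i_1$ be the state of the selected project, $\tau$ its stopping time, and $m^*$ the largest index. Let $Y$ be the largest of the variables $Z$ of the other projects, formed from their present states, and let $G$ be its distribution. Then $Y\le m^*$.

The other projects do not move during the selection. So by (2), the maximum value is $\int v_i(y)\,dG(y)$ at its start and $\int v_{i_{\tau+1}}(y)\,dG(y)$ at its end. The loss from making this selection and acting optimally afterward is therefore $\lambda=\int D(y)\,dG(y)$, where

$$D(y)\equiv v_i(y)-E\big[R_\tau+a^\tau v_{i_{\tau+1}}(y)\big]=E\sum_{t=1}^{\tau}a^{t-1}\big(y-r_{i_t}-P_{i_t}v(y)\big)^+ .$$

The last equality follows from (1) by telescoping. It shows that $D$ is nondecreasing and, by (i), that $D(y)=0$ for $y\le c_{k-1}$. Also $v_i(m^*)=m^*$ and $v_j(m^*)\ge m^*$ for all $j$. Hence (ii) gives $D(m^*)\le m^*EA_\tau-ER_\tau\le\epsilon_kEA_\tau$, and so

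$$\lambda\le\epsilon_k\,EA_\tau\,P(Y>c_{k-1}). \tag{4}$$

Telescoping over the selections gives $V^*-V_\pi=E\sum a^s\lambda$, where $s$ is the number of periods preceding a selection and the sum is over all selections.

We next interpret this sum. Call the first period in which some project $n$ is active for the $\sigma^n$th time the *terminal* period. The policy does not observe it. Given the history, the terminal period has not occurred in the first $s$ periods with probability $a^s$. In that event the remaining parts of the $\sigma^n$ are independent and have their original distribution.

Consequently, $a^sEA_\tau P(Y>c_{k-1})$ is the conditional probability that both of the following occur:

- the terminal period falls in the given selection;
- some other project $l$ has index above $c_{k-1}$ in all its states from the present one through its $\sigma^l$th.

Let $\mathcal E_k$ be the event that both occur for some selection of class $k$. They can occur for at most one selection, so (4) yields $V^*-V_\pi\le\sum_k\epsilon_kP(\mathcal E_k)$.

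We claim that $P(\mathcal E_k)\le q_k$. On $\mathcal E_k$, two projects have index above $c_{k-1}$ at the selection in question, namely the selected project $n$ and the project $l$. No earlier selection can have had class below $k$. Indeed, at such a selection no index exceeds $c_{k-1}$. At every later selection at most one index does, because whenever exactly one does, (i) forces that project to be selected.

It follows from (i) that every state in which a project was previously active had index above $c_{k-1}$. Together with (i) for the present selection and the definition of $\mathcal E_k$, this gives $Z^n>c_{k-1}$ and $Z^l>c_{k-1}$. Moreover, the state of each project $h$ at the time of the selection is among its first $\sigma^h$ states, so $Z^h\le m^*\le c_k$. This proves the claim and the first inequality in (3).

For the second, suppose $F(c_k)>0$ and condition on $\max_nZ^n\le c_k$. The events $\{Z^n>c_{k-1}\}$ remain independent, and at least one occurs with probability $p\equiv1-F(c_{k-1})/F(c_k)$. Given which is the first to occur in the order of the labels, a later one occurs with probability at most $p$. Thus $q_k\le F(c_k)p^2$. ■

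The first inequality in (3) can be an equality for any classes and any $\epsilon_k<w_k$. Choose $\mu_k$ so that $\mu_k$ and $\mu_k-\epsilon_k$ lie in class $k$, and take two deterministic projects. For $k=K,\dots,1$ in turn, the first pays $(1-a)(\mu_k-\epsilon_k)$ for $t_k$ periods and the second pays $(1-a)\mu_k$ for $t_k'$ periods, where $t_1=t_1'=\infty$. The policy that serves the first project first in each class satisfies (i) and (ii). Its loss is

$$\sum_k\epsilon_kF(c_k)(1-a^{t_k})(1-a^{t_k'})=\sum_k\epsilon_kq_k.$$

## 3. Estimation of indices from small stopping problems

In this section there is one project. Its state space $I$ is finite, and $P$ has $M$ nonzero elements. The cuts are as in §2, and $\Lambda\equiv1+\ln(1/(1-a))$.

Define the operator $\mathbf S_m$ by

$$(\mathbf S_mu)_j\equiv\max\big(0,\ r_j-(1-a)m+P_ju\big).$$

It is a monotone contraction and is nonincreasing in $m$. Its fixed point is $\phi(m)\equiv v(m)-m$, and $\phi_j(m)>0$ if and only if $m<m_j$.

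The *subproblem on $U\subseteq I$* is to solve $u=\mathbf S_mu$ on $U$ when $u$ is prescribed off $U$. It is a discounted stopping problem on $U$. If $u$ is its solution, iteration of $\mathbf S_m$ on $U$ shows that

$$u'\le\mathbf S_mu'\text{ on }U\ \text{ and }\ u'\le u\text{ off }U\quad\Longrightarrow\quad u'\le u. \tag{5}$$

The same is true with all inequalities reversed.

The *size* of $U$ is the number of nonzero elements of $P$ in the rows belonging to $U$. Our computations consist of solving subproblems, and of solving linear systems that evaluate a given continuation set within $U$. The *work* of a computation is the sum of the sizes of the sets $U$ over all these problems. Thus one stopping problem on all of $I$ has work $M$. All other arithmetic will be proportional to the work.

Call a function of $m$ on an interval *regular* if it is nonnegative, convex and piecewise linear, and each of its slopes is $0$ or lies in $[-1,-(1-a)]$. If the values prescribed off $U$ are regular functions of $m$, so is the solution of the subproblem. To see this, choose a continuation set in $U$ and a linear piece of each prescribed function. The resulting value is linear in $m$, with slope $0$ at stopping states and slope in $[-1,-(1-a)]$ at continuation states. The solution is the maximum over these finitely many choices. In particular, $\phi$ is regular.

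*The method.* Fix $J\ge1$ and put $\rho_d\equiv2^{d/2}/(4J)$. The intervals of depth $0$ are the $[c_{k-1},c_k]$. Those of depth $d+1$ are the halves of those of depth $d$.

Each interval $Q$ has a set $U$ of *live* states and a vector $\psi$ of regular functions on $Q$. For each $m\in Q$, the vector $\psi(m)$ solves the subproblem on $U$. For $j\notin U$, the function $\psi_j$ is the maximum of two stored linear functions. At depth $0$ we take $U=I$ and $\psi=\phi$.

An interval $Q=[x,y]$ of depth $d$ is processed as follows.

1. Let $\ell_j$ be the linear function that agrees with $\psi_j$ just to the right of $x$, and $\ell_j'$ the one that agrees with it just to the left of $y$. Compute and *record* these for each $j\in U$. Let $s_j\ge s_j'\ge0$ be the absolute values of their slopes.
2. *Settle* each $j\in U$ for which $s_j'\ge(1-\rho_d)s_j$, and store $\ell_j$ and $\ell_j'$ for it. Let $U'$ be the set of live states not settled.
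3. Define $\psi'$ on $Q$ to equal $\max(\ell,\ell')$ off $U'$ and to solve the subproblem on $U'$. Both halves of $Q$ receive $U'$ and $\psi'$. They are processed if $U'$ is nonempty.

The functions $\psi$ are never computed on a whole interval. Step 1 needs only the solutions of the subproblem at $x$ and $y$, and two linear systems for the slopes. The continuation set just to the right of $x$ is $\{j\in U:\psi_j(x)>0\}$. Just to the left of $y$ it is $\{j\in U:r_j-(1-a)y+P_j\psi(y)\ge0\}$.

For $j\notin U$, the functions $\ell_j$ and $\ell'_j$ are among the two stored ones, and $\max(\ell_j,\ell_j')=\psi_j$ on $Q$. If the intervals are processed depth first, the stored functions can be kept in one array indexed by the states, since processing an interval and its descendants overwrites only entries of its live states. The method ends because every live state is settled once $\rho_d\ge1$.

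Just to the right of $x$, each $\psi_j$ with $j\in U$ is linear and is the maximum of two linear functions, so it coincides with one of them. Thus, for each $j\in U$,

$$\text{either }\ \ell_j\equiv0\quad\text{or}\quad\ell_j(m)\equiv r_j-(1-a)m+P_j\ell(m), \tag{6}$$

and similarly for $\ell'$. In particular, each nonzero recorded function is strictly decreasing. Every state has such a function because $\phi_j(c_0)>0$. Define the *estimate* $e_j$ to be the largest zero of the nonzero functions recorded for state $j$.

**PROPOSITION 2** (Estimates and Stopping Times). *The estimates have the following properties.*

(a) *Starting from any state $i$, the number of periods needed to leave $\{j:e_j\ge e_i\}$ is a stopping time with index at least $e_i$.*

(b) *If $m_j$ lies in class $k$, then so does $e_j$, and $m_j-w_k/J\le e_j\le m_j$.*

(c) *The work is $O((K+J\Lambda)M)$. If $J=1$, it is $O(KM)$.*

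PROOF. (a) Put $m=e_i$. Let $u_j$ be the maximum of $0$ and the values at $m$ of all functions recorded for $j$. If $e_j<m$, then $u_j=0$, and also $u_i=0$.

If $e_j\ge m$, then $u_j$ is attained by a nonzero recorded function, and that function satisfies the identity in (6). Each component of the vector on the right side of that identity has been recorded, either at the same interval or when its state was settled. Hence $u_j\le r_j-(1-a)m+P_ju$. Iterating this inequality up to the exit time $\tau$ gives $0=u_i\le ER_\tau-mEA_\tau$.

(b) By (a), $e_j\le m_j$. For the lower bound we compare $\psi'$ with $\psi$ on an interval $Q=[x,y]$ of depth $d$.

Put $t\equiv\max(\ell,\ell')$. Convexity gives $t\le\psi$ on $Q$, and (6) gives $t(m)\le\mathbf S_mt(m)$ on $U$. Since $\psi'=t$ off $U'$, (5) and its reverse yield

$$t\le\psi'\le\psi\quad\text{on }Q. \tag{7}$$

In particular, $\psi'$ agrees with $\psi$ near both ends of $Q$.

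For $m\in Q$, put $m^+\equiv\min(m+\rho_d(y-x),\,y)$. We claim that

$$\psi'(m)\ge\psi(m^+). \tag{8}$$

For $j\notin U$, this holds because $\psi'_j=\psi_j$ is nonincreasing. Suppose $j$ is settled at $Q$. If $m^+=y$, then $\psi_j'(m)\ge\ell_j'(m)\ge\psi_j(y)$. Otherwise $y-m^+\le(1-\rho_d)(y-m)$, so by convexity and the test in step 2,

$$\psi_j(m^+)\le\psi_j(y)+s_j(y-m^+)\le\psi_j(y)+s_j'(y-m)=\ell_j'(m)\le\psi'_j(m).$$

Thus (8) holds off $U'$. On $U'$ we have $\psi(m^+)=\mathbf S_{m^+}\psi(m^+)\le\mathbf S_m\psi(m^+)$, so (5) proves (8).

Let $\Psi^d$ be the vector function on $[c_0,c_K]$ that equals $\psi$ on each interval of depth $d$. Where no live states remain, the function is passed on unchanged. We have $\Psi^0=\phi$. By (7), $\Psi^{d+1}$ agrees with $\Psi^d$ near the ends of all intervals of depth $d$, and it is regular within each of them. By induction, every component of every $\Psi^d$ is regular on all of $[c_0,c_K]$.

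By (8) and monotonicity, for $m\in[c_{k-1},c_k]$,

$$\Psi^{d+1}(m)\ge\Psi^d\big(\min(m+\rho_d2^{-d}w_k,\ c_k)\big).$$

Also $\sum_{d\ge0}\rho_d2^{-d}=(4J)^{-1}\sum_{d\ge0}2^{-d/2}<1/J$. So the final function $\Psi$ satisfies

$$\Psi(m)\ge\phi\big(\min(m+w_k/J,\ c_k)\big).$$

Every value $\Psi_j(m)$ is the value at $m$ of a function recorded for $j$.

Now let $m_j$ lie in class $k$. If $c_{k-1}\le m<m_j-w_k/J$, then $\Psi_j(m)>0$, whence $e_j>m$. Also, the function recorded at $c_{k-1}$ at depth $0$ takes the value $\phi_j(c_{k-1})>0$ there, whence $e_j>c_{k-1}$. These two facts prove (b).

(c) Fix $j$ and a depth $d$ with $\rho_d<1$. If $j$ remains live after an interval of depth $d$ is processed, then $s_j'<e^{-\rho_d}s_j$ there. The absolute slope of $\Psi_j^d$ is nonincreasing on $[c_0,c_K]$ and takes values in $\{0\}\cup[1-a,1]$. It therefore falls to zero in at most one such interval. The number of other such intervals is at most $\rho_d^{-1}\ln(1/(1-a))$.

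Hence $j$ is live in at most $2\Lambda/\rho_d$ intervals of depth $d+1$. Summing over depths, it is live in at most

$$K+8J\Lambda\sum_{d\ge0}2^{-d/2}\le K+28J\Lambda$$

intervals. Each interval requires two subproblems and two linear systems, so the work is at most $4(K+28J\Lambda)M$. If $J=1$, then $\rho_4=1$, and at most $31K$ intervals are processed. ■

Inequality (8) measures the error as a shift in the stopping reward $m$. By (5), the shift passes from the settled states to the live ones without growing. Errors therefore add only over the depths of the subdivision, and not over the periods of the horizon.

## 4. Running times for indices and policies

From now on each project has finitely many states and at most $M$ nonzero transition probabilities. By subtracting a common constant, assume that all rewards lie in $[0,(1-a)\delta]$, where $\delta>0$. All indices then lie in $[0,\delta]$. Let $0<\epsilon\le1/2$ and $T\equiv\lceil\ln\epsilon/\ln a\rceil$. An *operation* is an exact arithmetic operation or a comparison.

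Katehakis and Veinott allow each project its own interval of length $\delta$ for the values $r_i/(1-a)$. This affects only the constants below. A project whose interval lies entirely below that of another is never activated by the largest-index rule and may be discarded. The remaining intervals fit in one of length $2\delta$.

*Work and operations.* Suppose the transition graph of a project has no cycles other than loops. Then subproblems and linear systems are solved exactly by backward induction, so the number of operations is proportional to the work.

A general project is brought to this form by *truncation*. The truncated project has states $(i,t)$, $1\le t\le3T$, where $t$ counts activations. It behaves like the original during its first $3T$ activations and then enters an absorbing state with zero reward. It has at most $3TM+1$ nonzero transition probabilities. Since rewards are nonnegative, every stopping time and every policy does at least as well with the original projects as with the truncated ones.

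Truncation lowers $V^*$ by at most $a^{3T}\delta\le\epsilon\delta/4$, because the first $3T$ periods are unaffected. Also, the index of $(i,1)$ is at least $m_i-\epsilon\delta/2$. To see this, let $\tau$ attain $m_i$, and put $\tau'\equiv\min(\tau,3T)$ and $p\equiv P(\tau>3T)$. Then

$$ER_{\tau'}\ge m_iEA_{\tau'}-a^{3T}\delta p\qquad\text{and}\qquad EA_{\tau'}\ge(1-a^{3T})p.$$

The assertion follows because $a^{3T}/(1-a^{3T})\le\epsilon^3/(1-\epsilon^3)<\epsilon/2$.

**THEOREM 3** (Approximation of All Indices). *Under the assumptions of this section, one can find, for every state $i$ of a project, a number in $[m_i-\epsilon\delta,\,m_i]$ and a stopping time whose index is at least that number. This can be done with work $O(M(\Lambda/\epsilon)^{1/2})$, or with $O(TM(\Lambda/\epsilon)^{1/2})$ operations. Doing so for each project gives a policy that is $\epsilon\delta$-optimal from all initial states.*

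PROOF. Put $J\equiv\max(1,(\epsilon\Lambda)^{-1/2})$, and divide $(-\delta,\delta]$ into $K\equiv\lceil4/(\epsilon J)\rceil$ equal classes. Proposition 2 gives estimates and stopping times with error at most $\epsilon\delta/2$.

If $J>1$, both $K$ and $J\Lambda$ are $O((\Lambda/\epsilon)^{1/2})$. If $J=1$, then $1/\epsilon\le\Lambda$, so $K$ again obeys this bound. This proves the bound on the work.

For the bound on operations, apply the method to the truncated project. Use for state $i$ the estimate and stopping time of $(i,1)$.

Finally, always select a project with largest estimate and use its stopping time. By Theorem 1 with one class, this policy is $\epsilon\delta$-optimal. ■

When the initial states are given, Theorem 1 permits much less accurate estimates. By the *largest-estimate rule* we mean the policy that selects a project with largest estimate and keeps it active until its estimate falls below the value it had when selected.

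**THEOREM 4** (Computation of an Approximately Optimal Policy). *Under the assumptions of this section, and for given initial states, one can find estimates for all states of all projects such that the largest-estimate rule is $\epsilon\delta$-optimal. This can be done with work*

$$O\big(NM(\Lambda/\epsilon)^{1/3}\big).$$

*If the estimates are allowed to depend also on the number of previous activations of the project, up to $3T$, it can be done with*

$$O\big(NTM(\Lambda/\epsilon)^{1/3}\big)$$

*operations.*

PROOF. We first choose the classes. Fix $X\ge1$. Give an interval $(c,c']$ the *score*

$$(c'-c)\,\frac{(F(c')-F(c))^2}{F(c')}.$$

Start with $(-\delta,\delta]$, and halve intervals as long as any has score above $8\delta/X^3$. By (2), $P(Z^n\le c)$ is one plus the right derivative of $\phi^n$ at $c$ in the initial state. So each new cut requires one stopping problem and one linear system for each project.

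We now count the cuts. An interval of width $2\delta2^{-d}$ has score at most $8\delta2^{-d}\big(\sqrt{F(c')}-\sqrt{F(c)}\big)^2$. It is therefore halved only if $\sqrt F$ increases across it by more than $(2^d/X^3)^{1/2}$. The total increase of $\sqrt F$ is one, so at most $\min\big(2^d,(X^32^{-d})^{1/2}\big)$ intervals of this width are halved.

Sum the first of these bounds over $2^d\le X$ and the second over $2^d>X$. This shows that there are fewer than $2X+4X$ halvings. Thus there are $K\le7X$ classes, and their scores add to at most $56\delta/X^2$.

Next, apply Proposition 2 to each project with these classes, and consider a selection of class $k$ made by the largest-estimate rule. By part (b), the largest estimate lies in class $k$ and is within $w_k/J$ of the largest index. During the selection, the index of the active project is at least that estimate, so condition (i) of Theorem 1 holds. By part (a), condition (ii) holds with $\epsilon_k=w_k/J$. Hence (3) gives

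$$V^*-V_\pi\le\frac{56\,\delta}{X^2J}.$$

Take $J\equiv\max(1,(\epsilon\Lambda^2)^{-1/3})$ and $X\equiv(112/(\epsilon J))^{1/2}$, and note that $X\ge1$. The loss is then at most $\epsilon\delta/2$.

If $J>1$, both $X$ and $J\Lambda$ are $O((\Lambda/\epsilon)^{1/3})$. If $J=1$, then $\epsilon^{-1/2}\le\Lambda$, so $X=O(\epsilon^{-1/2})$ again obeys this bound. The bound on the work now follows from part (c).

For the bound on operations, carry out the whole construction for the truncated projects. This adds at most $\epsilon\delta/4$ to the loss. ■

## 5. Comparison with other methods

*Computation in advance.* With successive approximations, solving the restart problem for every state takes up to $NSTM$ operations, and calibration on a uniform grid takes order $NTM/\epsilon$. Theorem 3 replaces the factor $S$, or $1/\epsilon$, by $(\Lambda/\epsilon)^{1/2}$. For given initial states, Theorem 4 replaces it by $(\Lambda/\epsilon)^{1/3}$. Neither bound is of larger order than that of calibration, which is the case $J=1$ with order $1/\epsilon$ equal classes.

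The exponent $1/3$ requires both Theorem 1 and Proposition 2. Our analysis gives only $1/2$ if either is used without the other.

*Computation on-line.* Up to a constant factor, Theorem 4 improves the on-line bound $(N+T-1)TM$ of Katehakis and Veinott when $T$ exceeds $N(\Lambda/\epsilon)^{1/3}$. For fixed $N$ and $\epsilon$, their bound grows like $(1-a)^{-2}$ as $a\uparrow1$, while ours grows like $(1-a)^{-1}\Lambda^{1/3}$. During operation, our policy only compares entries of a table. For a fixed discount factor and very small $\epsilon$, their on-line bound remains the smaller.

*Exact methods.* The bounds for the exact methods cited in §1 are more than quadratic in $S$, even when $P$ is sparse. Ours are linear in $M$ for fixed $a$ and $\epsilon$. Exact methods remain preferable for small state spaces or very high accuracy.

*Other methods for the stopping problems.* The factor $T$ enters only through the method used to solve the stopping problems and linear systems. The bounds on the work hold for any exact method and depend on the discount factor only through $\Lambda$. In particular, for projects whose transition graphs have no cycles other than loops, the operation counts in Theorems 3 and 4 hold without the factor $T$.

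We have not optimized the constants, and we do not know whether the exponents $1/2$ and $1/3$ can be lowered.
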